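# What Multi-Environment Data Can Put to the Test: Equality Constraints, Equivalence and Certified Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which causal assumptions can be tested by equality constraints when causal mechanisms vary independently across environments. We treat every DAG with hidden variables, assuming finite state spaces, positive distributions and no selection bias. Leaving the number of hidden states unrestricted, we find all equality constraints. If one of them can fail with a bounded number of observations per environment, then a constraint on pairs of observations fails generically. The constraints on pairs correspond to a unique maximal arid graph. Environments of unbounded size reveal strictly more, namely a unique arid graph. Finally, we give a necessary and sufficient criterion, checkable in polynomial time, for a causal effect to be identified in all graphs that share the same constraints.

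## 1 Introduction

An identification strategy rests on a graph that one observational dataset usually cannot confirm. Karlsson, Creastă and Krijthe [2023] showed that multiple environments help. If mechanisms vary independently, two observations from the same environment satisfy the conditional independences of a "twin" graph. These can falsify the back-door criterion and parts of the front-door and instrumental variable criteria. They cannot detect the direct edges that the last two criteria exclude.

Those results concern three observed variables and one type of constraint. They leave open what other constraints exist, whether more than two observations help, and which identification strategies can be validated in general.

We answer these questions for equality constraints, for discrete variables with positive distributions and arbitrary hidden structure.

1. We describe all equality constraints, for every environment size, when hidden state spaces are unrestricted (Theorem 1).
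2. For generic falsification by these constraints, twins are as good as any bounded number of observations (Theorem 2).
3. Two graphs have the same constraints exactly when they have the same explicit normal form. The normal form for unbounded environments is strictly finer than the one for bounded environments (Theorem 3).
4. A graphical criterion decides whether one formula gives a causal effect throughout such an equivalence class (Theorem 4).

## 2 Related Works

Guo et al. [2022] proved that, under faithfulness, exchangeable data with independent mechanisms determine a DAG without hidden variables. Karlsson and Krijthe [2023] used twin independences to detect confounding. Karlsson and Krijthe [2025] test the independence of estimated treatment and outcome mechanisms, and Nanavati et al. [2026] detect confounding and selection from dependent mechanism shifts. These works study particular constraints, whereas we characterize all equality constraints and what they determine.

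For one environment, the constraints of Tian and Pearl [2002] define the nested Markov model [Richardson et al., 2023]. Evans [2018] proved that there are no other equality constraints in the discrete case. This is the closest earlier theorem, and it is the case $n=1$ of our Theorem 1. From it we take the idea of perturbing the uniform distribution by parity-like functions. Our coordinates adapt those of Evans and Richardson [2019].

Closures and maximal arid graphs come from Shpitser et al. [2018]. With one environment, different maximal arid graphs can have the same model. We modify their projection and show that this ambiguity disappears with multiple environments. Lemma 7 uses the idea behind the edge-adding rules of Henson et al. [2014] and Evans [2016]; see also Ansanelli et al. [2025].

Jaber et al. [2019] solved identification under ordinary Markov equivalence, and Theorem 4 is the counterpart for our equivalence classes. Bhattacharya and Nabi [2022] showed that an auxiliary variable can make the front-door model testable.

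## 3 Problem setting

Let $\mathcal D$ be a DAG on observed variables $V$ and hidden variables, without selection. All state spaces are finite, and each observed variable has at least two states. We write distributions as densities with respect to the uniform distribution. Marginalizing $v$ then means averaging over it, denoted $\mathrm{av}_v$.

The *latent projection* $G$ of $\mathcal D$ has $a\to b$ if $\mathcal D$ has a directed path from $a$ to $b$ whose interior is hidden. It has $a\leftrightarrow b$ if some hidden vertex has such paths to both. It is an acyclic directed mixed graph (ADMG). Every ADMG is the projection of its *canonical DAG*, which has one hidden parent per bidirected edge.

For $A\subseteq V$, let $\mathrm{pa}(A)=\bigcup_{a\in A}\mathrm{pa}(a)$. The *sinks* of $A$ form the set $h(A)=A\setminus\mathrm{pa}(A)$. The *districts* of $A$ are its components under bidirected edges inside $A$, and $A$ is *connected* if it has exactly one district. Two sets *touch* if they intersect or are joined by a bidirected edge.

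**Definition 1** (Reachable sets and closures). A set is *reachable* if it arises from $V$ by repeatedly deleting a sink or passing to a union of districts. It is *intrinsic* if it is also connected. The *closure* $\langle A\rangle$ is the largest $R\supseteq A$ inside which every vertex has both a directed path and a bidirected path to $A$. Paths may have length zero.

### 3.1 Assumptions on the environments

**Assumption 1** (Independent mechanisms). Environments are i.i.d. Each draws a conditional probability table $\Theta_w$ for every vertex $w$ of $\mathcal D$, and these tables are mutually independent. Its observations are i.i.d. from the resulting observed distribution $P_\Theta$.

**Assumption 2** (Positivity). $P_\Theta$ is almost surely bounded below by a positive constant.

The law of $n$ observations $x^1,\dots,x^n$ from one environment is $p^{(n)}=\mathbb E\,P_\Theta^{\otimes n}$. Environments of unbounded size reveal the law of $P_\Theta$ itself, which we call $p^{(\infty)}$. Let $\mathcal M_n(\mathcal D)$ be the set of all $p^{(n)}$, over all mechanism laws and all finite hidden state spaces.

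For finite $n$, an *equality constraint* is a polynomial equation in $p^{(n)}$. For $n=\infty$, it is a polynomial equation in finitely many expectations $\mathbb E f_i(P_\Theta)$. Here each $f_i$ is a rational function whose denominator has no zero at positive distributions. An example is the vanishing of the covariance between two conditional probabilities.

For finite $n$ and fixed hidden state spaces, $p^{(n)}$ is a polynomial in the moments of order at most $n$ of the free entries of each table. These moments range over a convex set with nonempty interior. *Generic* means outside a Lebesgue-null subset of it.

## 4 Testing causal graphs and identification with multi-environment data

All proofs are in Appendix B.

### 4.1 Finding every equality constraint

We first treat the $n$ copies of each variable as a single variable.

**Definition 2** (Nested Markov property). A positive density $p$ of $n$ observations is *nested Markov* for $G$ if there are positive *kernels* $q_R$, one for each reachable $R$, such that $q_V=p$, $q_\emptyset=1$, and:

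- $q_R$ depends only on the variables in $R\cup\mathrm{pa}(R)$;
- $q_R=\prod_D q_D$, where $D$ runs over the districts of $R$;
- $q_{R\setminus v}=\mathrm{av}_v\,q_R$ for each sink $v$ of $R$.

The kernels are unique (Appendix A). For a density $P$ of one observation, we denote them by $Q_R(P)$.

A second type of constraint is linear in the kernels. Let $F(A)$ be the space of functions of one observation that depend only on $A\cup\mathrm{pa}(A)$ and average to zero over each sink of $A$.

**Definition 3** (Colouring sums). A *piece* is a pair $(C,f)$ with $C$ connected and $f\in F(C)$. A list $\alpha$ of pieces $(C_1,f_1),\dots,(C_k,f_k)$ has support $\operatorname{supp}\alpha=\bigcup_r C_r$ and *colouring sum*
$$c_\alpha(x^1,\dots,x^n)=\sum_\gamma\prod_{r=1}^k f_r(x^{\gamma(r)}).$$
The sum runs over maps $\gamma:\{1,\dots,k\}\to\{1,\dots,n\}$ with $\gamma(r)\ne\gamma(s)$ whenever $r\neq s$ and $C_r$ touches $C_s$. The empty list has $c_\alpha=1$. Let $L_n(S)=\operatorname{span}\{c_\alpha:\operatorname{supp}\alpha\subseteq S\}$.

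**Definition 4** (Constraint model). For finite $n$, $\mathcal N_n(G)$ consists of the nested Markov densities with $q_S\in L_n(S)$ for every intrinsic $S$.

The set $\mathcal N_\infty(G)$ consists of the laws of a random density $P$, bounded away from zero, with two properties. First, $P$ is almost surely nested Markov. Second, whenever $A$ and $B$ do not touch, the families of intrinsic kernels $(Q_S(P))_{S\subseteq A}$ and $(Q_S(P))_{S\subseteq B}$ are independent.

**Theorem 1.** *Consider Assumptions 1 and 2, and let $1\le n\le\infty$. Then $\mathcal M_n(\mathcal D)\subseteq\mathcal N_n(G)$, and every equality constraint that holds on $\mathcal M_n(\mathcal D)$ holds on $\mathcal N_n(G)$. For finite $n$, $\mathcal M_n(\mathcal D)$ contains a nonempty relatively open subset of $\mathcal N_n(G)$.*

For pairs there is a simpler description. The *twin graph* has vertices $v^1,v^2$ for each $v\in V$. It has $a^i\to b^i$ when $a\to b$. It joins distinct vertices $a^i,b^j$ by a bidirected edge when $a=b$ or $a\leftrightarrow b$.

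**Proposition 1.** *$\mathcal N_2(G)$ consists of the positive densities that are symmetric in the two observations and nested Markov for the twin graph.*

The analogue for three observations fails. Take $a\leftrightarrow b\leftrightarrow c$ with values $\pm1$. Since $a$ and $c$ are independent in each environment, $\mathbb E[a^1c^1b^3]=\mathbb E[a^1c^2b^3]$. The density $1+\varepsilon\sum_{i\ne k}a^ic^ib^k$ violates this. Yet it is symmetric and makes the copies of $a$ independent of the copies of $c$, which is all that the threefold graph requires.

### 4.2 Testing a graph with twins

Although larger environments have new constraints, twins suffice for generic falsification.

**Theorem 2.** *Consider Assumptions 1 and 2. Fix any finite hidden state spaces for $\mathcal D$, and let $H$ be any ADMG on $V$. Exactly one of the following holds:*

*(a) $p^{(n)}\in\mathcal N_n(H)$ for all finite $n$ and all mechanism laws;*

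*(b) $p^{(2)}\notin\mathcal N_2(H)$ for generic mechanism laws.*

### 4.3 Testing missing edges

An ADMG is *arid* if $\langle b\rangle=\{b\}$ for every vertex $b$. In particular, it never has both $a\to b$ and $a\leftrightarrow b$. It is *maximal arid* if, in addition, $a\leftrightarrow b$ whenever $a\ne b$ and $\langle\{a,b\}\rangle$ is connected.

**Definition 5** (Normal forms). For $2\le n\le\infty$, the graph $\widehat G_n$ has $a\to b$ exactly when $a\in\mathrm{pa}(\langle b\rangle)\setminus\langle b\rangle$. For distinct $a,b$, it has $a\leftrightarrow b$ exactly when

- $\langle\{a,b\}\rangle$ is connected, if $n<\infty$;
- $\langle a\rangle$ touches $\langle b\rangle$, if $n=\infty$.

A vertex $a\in\langle b\rangle\setminus\{b\}$ thus receives $a\leftrightarrow b$, where the projection of Shpitser et al. [2018] gives $a\to b$.

**Theorem 3.** *Let $G,H$ be ADMGs on $V$, and let $2\le n\le\infty$. Then*
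$$\mathcal N_n(G)=\mathcal N_n(H)\iff\widehat G_n=\widehat H_n .$$
*For finite $n$, $\widehat G_n$ is the unique maximal arid graph with the constraints of $G$. For $n=\infty$, it is the unique arid graph with those constraints.*

Call $p^{(n)}$ *faithful* if it belongs to $\mathcal N_n(H)$ only when $\mathcal N_n(G)\subseteq\mathcal N_n(H)$. A faithful law determines $\widehat G_n$, because $\mathcal N_n(G)$ is then the smallest constraint model containing it.

**Corollary 1.** *Consider Assumptions 1 and 2. Let $2\le n<\infty$, and let the hidden state spaces of $\mathcal D$ be sufficiently large. Then $p^{(n)}$ is generically faithful. Moreover, let $H$ arise from $G$ by deleting edges.*

*(a) If $\widehat H_2\ne\widehat G_2$, then $p^{(2)}$ generically violates a constraint of $H$.*

*(b) If $\widehat H_2=\widehat G_2$, then for a nonempty open set of mechanism moments, $p^{(n)}$ is also generated by the canonical DAG of $H$. On this set, no valid test of $H$ using $n$ observations per environment has power above its level, whatever the number of environments.*

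Adding $X\leftrightarrow Y$ to the back-door graph $X\leftarrow Z\to Y$, $X\to Y$ changes its normal form. Adding $X\to Y$ to the front-door graph $X\to Z\to Y$, $X\leftrightarrow Y$ does not. Neither does adding $Z\to Y$ to the instrumental graph $Z\to X\to Y$, $X\leftrightarrow Y$. So the two negative results of Karlsson et al. [2023] extend to every equality constraint.

### 4.4 Testing identification

Fix $2\le n\le\infty$ and disjoint sets $X,Y\subseteq V$. We call $P(Y\mid\mathrm{do}(X))$ *certifiable* if one functional of $P$ equals it in every positive causal model whose projection $H$ has $\mathcal N_n(H)=\mathcal N_n(G)$. Under faithfulness, such an effect can be computed in each environment without prior knowledge of the graph. As usual in identification, we quantify here over all finite state spaces. By Theorem 3, the class of graphs $H$ does not depend on them.

**Definition 6** (Shadows). Let $M=\widehat G_n$, and let $\mathrm{nb}[v]$ consist of $v$ and its bidirected neighbours in $M$. The *shadow* $\mathrm{Sh}(b)$ is the largest set $C$ such that every $c\in C$ satisfies
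$$\mathrm{nb}[c]\subseteq\mathrm{nb}[b]\qquad\text{and}\qquad\mathrm{pa}_M(c)\subseteq C\cup\mathrm{pa}_M(b).$$
Form $\overline M$ from $M$ by adding $c\to b$ for all $b$ and all $c\in\mathrm{Sh}(b)\setminus\{b\}$.

The graph $\overline M$ may have directed cycles. Closures in it are still given by Definition 1.

**Theorem 4.** *Let $A$ be the set of vertices with a directed path to $Y$ in $\overline M$ that avoids $X$. The following are equivalent:*

*(i) $P(Y\mid\mathrm{do}(X))$ is certifiable;*

*(ii) it is identifiable in every ADMG $H$ with $\mathcal N_n(H)=\mathcal N_n(G)$;*

*(iii) in $\overline M$, every district $S$ of $A$ satisfies $\langle S\rangle=S$.*

*In that case the effect is $\mathrm{av}_{A\setminus Y}\prod_S Q_S(P)$, with kernels computed in $M$.*

Closures and shadows are found by repeatedly deleting vertices that violate their defining conditions. The criterion therefore takes polynomial time, given $G$.

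**Example 1.** In the front-door graph, $X\in\mathrm{Sh}(Y)$, so the effect is not certifiable. Add a variable $W$ whose only edge is $W\to X$ or $W\leftrightarrow X$. This removes $X$ from the shadow and makes the effect certifiable, in line with Bhattacharya and Nabi [2022].

**Example 2.** Extend the front-door graph instead by
$$X\leftrightarrow W_1\leftrightarrow W_2\leftrightarrow W_3\leftrightarrow Y,\qquad W_2\to Y,\qquad W_3\to W_1 .$$
The front-door criterion still holds. This graph is arid, and for $n=\infty$ all shadows are singletons, so the effect is certifiable. For finite $n$, the normal form gains $W_1\leftrightarrow Y$, which puts $X$ in $\mathrm{Sh}(Y)$. The effect is thus certifiable with unbounded environments, but with no bounded environment size.

## 5 Discussion

For discrete data, we have determined the equality constraints implied by independent mechanisms, the graphs they distinguish, and the effects they certify. The twin graph, with its nested constraints and symmetry, suffices for generic falsification by equalities at any bounded environment size. Example 2 shows that estimating each environment's distribution can add information.

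Our results rely on independent mechanisms, and certification from data also relies on faithfulness. We do not characterize inequality constraints, which can reject further graphs on parts of the parameter space [Pearl, 1995]. Continuous variables and efficient tests are also outside our scope.

## A Practical evaluation of the constraints

Fix a topological order, and write $R_{\le v}$ and $R_{<v}$ for initial segments of a reachable set $R$. Their kernels are averages of $q_R$. If $D$ is a district of $R$, Definition 2 gives
$$\frac{q_{D_{\le v}}}{q_{D_{<v}}}=\frac{q_{R_{\le v}}}{q_{R_{<v}}}\quad(v\in D),\qquad q_D=\prod_{v\in D}\frac{q_{R_{\le v}}}{q_{R_{<v}}}.\tag{1}$$
Following a fixed route from $V$ to each reachable set therefore expresses every kernel as a rational function of $p$ with positive denominator.

It follows that $\mathcal N_n(H)$ is cut out by equality constraints, among positive laws. For $n=\infty$, write an almost sure identity $g(P)=0$ as $\mathbb E g(P)^2=0$, and write independence of bounded variables as factorization of moments. Theorem 1 thus yields
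$$\mathcal M_n(\mathcal D)\subseteq\mathcal N_n(H)\ \Longrightarrow\ \mathcal N_n(G)\subseteq\mathcal N_n(H).\tag{2}$$

One pair from each environment gives a multinomial sample from $p^{(2)}$. A violated constraint can therefore be detected consistently as the number of environments grows.

## B Proofs

### B.1 Preliminaries

**Lemma 1.** *$\langle A\rangle$ is the smallest reachable set containing $A$. It can be reached from every reachable set containing $A$.*

*Proof.* Each vertex of $\langle A\rangle\setminus A$ has a child in $\langle A\rangle$ and a bidirected path to $A$ there. So any operation that retains $A$ retains $\langle A\rangle$. If a reachable $R$ strictly contains $\langle A\rangle$, some vertex of $R$ lacks one of the two paths. Then $R$ has a sink outside $A$ or a district disjoint from $A$, which we can delete. □

**Lemma 2.** *$F(A)$ is spanned by the products $\prod_{v\in A}g_v$ with $g_v\in F(\{v\})$.*

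*Proof.* Such products lie in $F(A)$, since a sink occurs only in its own factor. For the converse, complexify and view each state space as a cyclic group. Then $F(A)$ is spanned by the characters $\prod_u\chi_u$ on $A\cup\mathrm{pa}(A)$ that are nontrivial at every sink.

Start with $g_v=\chi_v$ for sinks, and with any nontrivial character of $x_v$ for the other $v\in A$. For each $u\in\mathrm{pa}(A)$, multiply the factor of one child of $u$ by the character of $x_u$ that makes the total equal to $\chi_u$. □

For every connected $C$, fix a basis of $F(C)$ consisting of such products. Index all the resulting pieces as $(C_j,f_j)$, $j\in J$. For $t\in\mathbb R^J$, define
$$\Lambda_S(t)=\sum_I\prod_{j\in I}t_jf_j ,$$
where $I\subseteq J$ runs over sets of pairwise non-touching pieces contained in $S$. This is a polymer partition function, as in statistical mechanics. The functions $\Lambda_R(t)$ satisfy the relations of Definition 2, apart from positivity.

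Identify lists from $J$ with multi-indices. Expanding the product gives
$$\Lambda_S(t)^{\otimes n}=\sum_{\operatorname{supp}\alpha\subseteq S}\frac{t^\alpha}{\alpha!}\,c_\alpha\in L_n(S).\tag{3}$$
Note that $c_\alpha=0$ if $\alpha$ has more than $n|V|$ pieces.

For intrinsic $S$, put $\Pi_S=\prod_{v\in h(S)}(1-\mathrm{av}_v)$. Any family satisfying the relations of Definition 2 has *coordinates*
$$\eta_S=\Pi_Sq_S=\sum_{B\subseteq h(S)}(-1)^{|B|}q_{S\setminus B}.$$
By induction on $|R|$, every $q_R$ is a polynomial function of $\eta=(\eta_S)_S$. We write $q_V=\Phi(\eta)$.

**Lemma 3.** *If $P$ is nested Markov, there is $t$ with $Q_R(P)=\Lambda_R(t)$ for every reachable $R$. Each $t_j$ can be taken to be a fixed polynomial in the intrinsic kernels $Q_S(P)$ with $S\subseteq C_j$.*

*Proof.* Set $t_j=0$ unless $C_j$ is intrinsic. For intrinsic $S$, both $\Pi_SQ_S$ and $\Pi_S\Lambda_S(t)$ lie in $F(S)$. The latter equals $\sum_{C_j=S}t_jf_j$ plus terms involving only pieces strictly inside $S$. We can therefore solve $\Pi_S\Lambda_S(t)=\Pi_SQ_S$ in order of increasing $|S|$. The two families then have the same coordinates, so they agree. □

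### B.2 Proof of Theorem 1

**The constraints hold.** Fix the tables $\theta$, and represent each hidden variable as a function of its parents and independent noise. The density $k_v$ of an observed $v$ then depends on $x_v$, on $x_{\mathrm{pa}(v)}$, and on the noise of hidden vertices that reach $v$ through hidden vertices. Let $Q_\theta[S]$ be the expectation of $\prod_{v\in S}k_v$ over the noise.

We have $Q_\theta[V]=P_\theta$. Non-touching sets involve disjoint noise variables and disjoint tables. Hence the $Q_\theta[R]$ satisfy Definition 2, and the families $(Q_\Theta[S])_{S\subseteq A}$ for pairwise non-touching sets $A$ are mutually independent. This proves the inclusion for $n=\infty$. For finite $n$, take $q_R=\mathbb E\,Q_\Theta[R]^{\otimes n}$ and use Lemma 3 and (3).

The converse needs two lemmas. Let $\mathcal E_S=\Pi_SL_n(S)$ and $\mathcal W(B)=\operatorname{span}\{c_\alpha:\operatorname{supp}\alpha=B\}$.

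**Lemma 4.** *$\mathcal E_S=\mathcal W(S)$ for every intrinsic $S$.*

*Proof.* Let $\operatorname{supp}\alpha\subseteq S$ and $v\in h(S)$. Then $\mathrm{av}_vc_\alpha$ is zero if $v\in\operatorname{supp}\alpha$, and is $c_\alpha$ otherwise. So $\mathcal E_S$ is the sum of the spaces $\mathcal W(B)$ with $h(S)\subseteq B\subseteq S$. If $B\ne S$, the last vertex $u$ of $S\setminus B$ in topological order has a child in $B$. It suffices to show $\mathcal W(B)\subseteq\mathcal W(B\cup u)$.

By (3), $\mathcal W(B)$ is spanned by the values of
$$\Delta_B(t)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\Lambda_A(t)^{\otimes n}.$$
Let $w_A$ be the sum of the terms of $\Lambda_A$ whose pieces cover $A$. It factorizes over the districts of $A$.

Let $g$ be a function of $x_u$ with average zero. By Lemma 2, we can choose the $t_j$ with $u\in C_j$ so that $w_C=g\,w_{C\setminus u}$ for every connected $C$ with $u\in C\subseteq B\cup u$. This leaves $\Delta_B$ unchanged and gives $\Lambda_{A\cup u}=(1+g)\Lambda_A$ for $A\subseteq B$. Hence
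$$\Delta_{B\cup u}=\big((1+g)^{\otimes n}-1\big)\Delta_B .$$
Multiplication by $(1+g)^{\otimes n}-1$ therefore maps $\mathcal W(B)$ into $\mathcal W(B\cup u)$.

Take $1+g$ to be the point mass at a state $z$. The multiplier is then $-1$ outside the event $E_z=\{x_u^1=\dots=x_u^n=z\}$. So every element of $\mathcal W(B)$ that vanishes on some $E_z$ lies in $\mathcal W(B\cup u)$.

Finally, let $\operatorname{supp}\alpha=B$, and let $0,1$ be two states of $u$. Choose a piece $(C,f)$ of $\alpha$ containing a child of $u$, and split $f=f\,\mathbf 1[x_u=0]+f\,\mathbf 1[x_u\ne0]$. Both summands lie in $F(C)$. This writes $c_\alpha$ as a sum of two elements of $\mathcal W(B)$, vanishing on $E_1$ and $E_0$ respectively. □

Call a bounded random vector $T\in\mathbb R^J$ *local* if $(T_j)_{C_j\subseteq A}$ and $(T_j)_{C_j\subseteq B}$ are independent whenever $A,B$ do not touch. Call $\alpha$ *connected* if its support is connected. Every moment of a local vector is a product of connected moments, and its other cumulants vanish. Up to any given degree, connected moments and connected cumulants thus determine each other polynomially.

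**Lemma 5.** *For every $m$, there are a family of finitely valued local vectors $T$ and an $\varepsilon_0>0$ with the following properties.*

*(a) Their connected moments of degree at most $m$ fill a set with nonempty interior.*

*(b) For each $T$ and $0<\varepsilon<\varepsilon_0$, some model on $\mathcal D$ satisfying Assumptions 1 and 2 has $Q_\Theta[S]=\Lambda_S(\varepsilon T)$ for all $S$. The hidden state spaces are the same throughout.*

*Proof.* We use independent random signs attached to vertices or bidirected edges of $G$. Some are drawn once per environment and others once per observation.

The DAG $\mathcal D$ can supply them. Assign each bidirected edge to a hidden vertex that gives rise to it. Let each hidden vertex output the signs of its edges together with its parents' values. A sign drawn once per environment is part of the random table. Then each $v$ can read $x_{\mathrm{pa}(v)}$, its own signs and the signs on its edges.

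(a) For each connected $\alpha=(j_1,\dots,j_k)$ with $k\le m$, create $k$ *terms*, one per entry. The graph that joins touching terms is connected, so choose a spanning tree. Give each tree edge a fair environment sign, attached to a common vertex of the two pieces or to a bidirected edge between them. Give the first term one more environment sign, with mean $s_\alpha$, attached to a vertex of its piece.

Let $\xi_r$ be the product of the signs of term $r$. A product of the $\xi_r$ over a nonempty proper subset of these $k$ terms has mean zero. The full product has mean $s_\alpha$.

Let $T_j$ be the sum of $\xi_r$ over all terms with piece $j$, across all $\alpha$. Then $T$ is local, with cumulant generating function
$$\sum_\alpha\log\Big(\prod_r\cosh\lambda_{j_r}+s_\alpha\prod_r\sinh\lambda_{j_r}\Big).$$
At $s=0$, its derivative in $s_\alpha$ is $\prod_r\tanh\lambda_{j_r}$, which is $\lambda^\alpha$ plus terms of higher degree. The Jacobian from $s$ to the connected cumulants is therefore triangular and invertible. The inverse function theorem gives (a).

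(b) Write the piece of term $r$ as $(C_r,\prod_v g_{r,v})$. Write $\xi_r=\prod_{v\in C_r}\xi_{r,v}$, where $v$ can read $\xi_{r,v}$. We add two kinds of fair signs, drawn once per observation.

- For each $r$, put a sign on each edge of a bidirected spanning tree of $C_r$. Let $\sigma_{r,v}$ be the product of those at $v$.
- For each pair $r,r'$ whose sets are disjoint but touch, put a sign $\tau$ on an edge $a\leftrightarrow b$ with $a\in C_r$ and $b\in C_{r'}$. Assign the factor $1+\tau$ to $(r,a)$ and $1-\tau$ to $(r',b)$. Let $\rho_{r,v}$ be the product of the factors assigned to $(r,v)$.

Define
$$k_v=1+\sum_{r:\,v\in C_r}\varepsilon^{1/|C_r|}\,\xi_{r,v}\,\sigma_{r,v}\,\rho_{r,v}\,g_{r,v}.$$
For small $\varepsilon$, this is a positive density in $x_v$.

Expand $\prod_{v\in S}k_v$ and take the expectation over the observation signs. The $\sigma$'s remove every summand in which a term $r$ is chosen by some but not all vertices of $C_r$. In the remaining summands the chosen sets are disjoint. The $\rho$'s contribute $0$ if two of these sets touch and $1$ otherwise. What remains is $\Lambda_S(\varepsilon T)$. □

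**Completeness for finite $n$.** Apply Lemma 5 with $m=n|V|$ and fixed $\varepsilon$. Let $m_\alpha$ denote the moments of $\varepsilon T$. By (3),
$$\eta_S=\sum_{\operatorname{supp}\alpha=S}\frac{m_\alpha}{\alpha!}\,c_\alpha+\big(\text{a polynomial in connected moments with support strictly inside }S\big).$$
Every $\alpha$ in the displayed sum is connected. By Lemma 4, the map from connected moments to $\mathcal E=\bigoplus_S\mathcal E_S$ has a block triangular differential with surjective diagonal blocks. It is therefore an open map. Hence the coordinates of the laws in $\mathcal M_n(\mathcal D)$ cover a nonempty open set $O\subseteq\mathcal E$.

If a polynomial $\Psi$ vanishes on $\mathcal M_n(\mathcal D)$, then $\Psi\circ\Phi$ vanishes on $O$, and so on $\mathcal E$. Since $\mathcal N_n(G)\subseteq\Phi(\mathcal E)$, it follows that $\Psi$ vanishes on $\mathcal N_n(G)$. The relatively open set $\{p\in\mathcal N_n(G):\eta(p)\in O\}$ lies in $\mathcal M_n(\mathcal D)$, because $\eta$ determines $p$. Taking for $\Psi$ the defining equations of $\mathcal N_n(G)$ also shows that
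$$\mathcal N_n(G)=\{\Phi(\eta):\eta\in\mathcal E,\ \Phi(\eta)>0\}.\tag{4}$$

**Completeness for $n=\infty$.** Let $\Psi(\mathbb Ef(P))=0$ hold on $\mathcal M_\infty(\mathcal D)$, where $f=(f_1,\dots,f_k)$ now denotes the rational functions in the constraint. By Lemma 3, each law in $\mathcal N_\infty(G)$ is the law of $\Lambda_V(T)$ for a local $T$. Rounding each coordinate to a fine grid preserves locality and positivity. By continuity, we may thus assume that $T$ is finitely valued.

The function $\psi(\varepsilon)=\Psi\big(\mathbb Ef(\Lambda_V(\varepsilon T))\big)$ is rational, and regular at $0$ and $1$. Its $m$-th Taylor coefficient at $0$ is a fixed polynomial in the connected moments of $T$ of degree at most $m$. For the vectors of Lemma 5, $\psi$ vanishes for all small $\varepsilon>0$. That polynomial therefore vanishes on an open set, and so identically. For our $T$, all Taylor coefficients are thus zero, and $\psi(1)=0$. □

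### B.3 Proof of Proposition 1

For laws in $\mathcal M_2(\mathcal D)$, the functions $\mathbb E\big(Q_\Theta[R_1]\otimes Q_\Theta[R_2]\big)$ are kernels for the twin graph. Symmetry and the twin nested Markov property are equality constraints, so Theorem 1 extends them to $\mathcal N_2(G)$.

Conversely, let $p$ have both properties. The two copies of a reachable set of $G$ form a reachable set of the twin graph. So $p$ is nested Markov for $G$, and its kernels are symmetric by uniqueness.

Fix an intrinsic $S$ and a character $\chi_1\otimes\chi_2$ that occurs in $\Pi_Sq_S$. Let $A_i$ consist of the vertices with a directed path in $S$ to a vertex of $S$ where $\chi_i$ is nontrivial. Every sink of $S$ lies in $A_1\cup A_2$, so $A_1\cup A_2=S$.

Average copy $i$ of $q_S$ over $S\setminus A_i$, for $i=1,2$. This preserves the coefficient of the character and gives the twin kernel of $(A_1,A_2)$. Hence $\chi_i$ depends only on $A_i\cup\mathrm{pa}(A_i)$, so it lies in the complexification of $F(A_i)$.

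By symmetry and Lemma 2, $\Pi_Sq_S$ is a combination of functions $g_1\otimes g_2+g_2\otimes g_1$, where $g_i$ is a product of pieces on the districts of $A_i$. The touching graph of these pieces is connected and bipartite, so it has exactly two proper 2-colourings. Each such function is therefore a colouring sum with support $S$. Thus $\eta\in\mathcal E$, and (4) applies. □

### B.4 Proof of Theorem 2

In this section, all graphical notions refer to $H$.

**Lemma 6.** *Let $P,P'$ be nested Markov, and suppose $\frac12(P^{\otimes2}+P'^{\otimes2})\in\mathcal N_2(H)$. Then each reachable set has at most one district $D$ with $Q_D(P)\ne Q_D(P')$.*

*Proof.* Write $Q,Q'$ for the kernels of $P,P'$. We use induction along the operations of Definition 1, carrying the hypothesis
$$q_R=\tfrac12\big(Q_R^{\otimes2}+Q_R'^{\otimes2}\big).\tag{5}$$
It holds for $R=V$. Suppose it holds for $R$. Put $k_z=Q_{R_{\le z}}/Q_{R_{<z}}$, and define $k_z'$ likewise.

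Suppose the vertices with $k_z\ne k_z'$ meet two districts. Then two of them, $v<u$, are consecutive among these vertices and lie in different districts. Let $D$ be the district of $u$. By (5), the ratio $q_{R_{\le z}}/q_{R_{<z}}$ equals $k_z^{\otimes2}$ for $v<z<u$. At $z=u$ it equals $\omega k_u^{\otimes2}+(1-\omega)k_u'^{\otimes2}$, where
$$\frac{\omega}{1-\omega}=\ell(x^1)\ell(x^2),\qquad\ell=\frac{Q_{R_{\le v}}}{Q'_{R_{\le v}}}.$$
Average the second copy of $q_{D_{\le u}}$ over the vertices of $D_{\le u}$ after $v$. By (1), the result is
$$q_{D_{<v}}\cdot\prod_{z\in D,\ v<z<u}k_z(x^1)\cdot\big[\omega k_u(x^1)+(1-\omega)k_u'(x^1)\big].$$
By Proposition 1, this is the twin kernel of $(D_{\le u},D_{<v})$, so it does not depend on $x_v^2$. Choose $x^1$ with $k_u(x^1)\ne k_u'(x^1)$. It follows that $\ell$, and hence $k_v/k_v'$, does not depend on $x_v$. Both $k_v$ and $k_v'$ average to one over $x_v$, so they are equal. This is a contradiction.

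All the differences therefore lie in one district, which proves the claim for $R$. By (1), every other district $D$ has $q_D=Q_D^{\otimes2}$. Hence (5) passes to unions of districts. It passes to the deletion of a sink by linearity. □

*Proof of Theorem 2.* The two alternatives exclude each other. Suppose (b) fails. Then the defining polynomials of $\mathcal N_2(H)$ vanish on a set of mechanism moments of positive measure, and hence identically. So $p^{(2)}\in\mathcal N_2(H)$ for all mechanism laws.

Point masses give $P_\theta^{\otimes2}\in\mathcal N_2(H)$. By (1), its kernels are tensor squares. Setting $x^1=x^2$ and taking square roots shows that $P_\theta$ is nested Markov.

Let $D,D'$ be distinct districts of a reachable set. Let $\theta,\theta'$ be strictly positive tables that differ only at one vertex $w$ of $\mathcal D$. Their equal mixture satisfies Assumption 1. Lemma 6 therefore gives, for all $x,x'$,
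$$\big(Q_D(P_\theta)-Q_D(P_{\theta'})\big)(x)\cdot\big(Q_{D'}(P_\theta)-Q_{D'}(P_{\theta'})\big)(x')=0 .$$
Both factors are rational in $(\theta,\theta_w')$, and a product of nonzero rational functions is nonzero. So at least one of the two kernels does not depend on $\theta_w$.

The district kernels of each reachable set are thus functions of disjoint sets of tables. By continuity, this remains true at all $\theta$ with $P_\theta>0$. They are therefore mutually independent, and the functions $q_R=\mathbb E\,Q_R(P_\Theta)^{\otimes n}$ satisfy Definition 2 for every finite $n$. Lemma 3 and (3) give $q_S\in L_n(S)$, which proves (a). □

### B.5 Proofs of Theorem 3 and Corollary 1

**Lemma 7.** *Let $G,H$ be ADMGs on $V$, and choose sets $K(b)\ni b$. Suppose that $\mathrm{pa}_G(K(b))\subseteq K(b)\cup\mathrm{pa}_H(b)$ for all $b$. Suppose also that $a\leftrightarrow b$ in $H$ whenever $a\ne b$ and $K(a)$ touches $K(b)$ in $G$. Then $\mathcal N_n(G)\subseteq\mathcal N_n(H)$ for $1\le n\le\infty$.*

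*Proof.* Take a model on the canonical DAG of $G$. Move the noise of each observed $v$ into a private hidden parent, a random response function whose law depends on $\Theta_v$.

Now give each $b$ the observed parents $\mathrm{pa}_H(b)$ and all hidden parents of $K(b)$. Let it evaluate the original equations on $K(b)$ and output its own value. The original solution solves this new acyclic system, so $P_\Theta$ is unchanged. The new DAG projects to a subgraph of $H$. After adding unused edges and hidden variables, it projects to $H$. Apply Theorem 1 and (2). □

With $K(b)=\{b\}$, Lemma 7 shows that $\mathcal N_n$ can only grow when edges are added.

**A graph is equivalent to its normal form.** Let $M=\widehat G_n$ and $G^+=G\cup M$. Both are acyclic, since the directed edges of $M$ follow ancestry in $G$. If $\langle a\rangle$ touches $\langle b\rangle$, then $\langle\{a,b\}\rangle$ is connected. Lemma 7 with $K(b)=\langle b\rangle$ therefore gives
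$$\mathcal N_n(G)\subseteq\mathcal N_n(M)\subseteq\mathcal N_n(G^+).$$

A reachable set $R$ of $G$ contains the closure of each of its subsets. So the new edges change neither $\mathrm{pa}(R)$ nor the districts of $R$. By induction, $G$ and $G^+$ have the same reachable sets, closures, nested Markov property and kernels.

For finite $n$, every model with projection $G^+$ is thus nested Markov for $G$. It satisfies the linear constraints of $G$ by Lemma 3 and (3). Then (2) gives $\mathcal N_n(G^+)\subseteq\mathcal N_n(G)$.

For $n=\infty$, it suffices to check Definition 4 for sets $A,B$ that are unions of intrinsic sets. Such a set contains $\langle a\rangle$ along with $a$. If $A,B$ do not touch in $G$, they therefore do not touch in $G^+$, and the same inclusion follows. In both cases $\mathcal N_n(G)=\mathcal N_n(M)$.

**The normal form has the stated type.** Closures grow with the edge set, so $\langle A\rangle_M\subseteq\langle A\rangle_{G^+}=\langle A\rangle_G$. No vertex of $\langle b\rangle_G$ is an $M$-parent of $b$, so $\langle b\rangle_M=\{b\}$. For finite $n$, if $\langle\{a,b\}\rangle_M$ is connected, then so is $\langle\{a,b\}\rangle_G$, and hence $a\leftrightarrow b$ in $M$.

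**Uniqueness.** Let $M,M'$ be arid, and maximal arid if $n<\infty$, with $\mathcal N_n(M)=\mathcal N_n(M')$. Consider a law in this model under which all variables other than $a,b$ are independent and uniform. Suppose $a\leftrightarrow b$ is absent from $M'$. We compute kernels in $M'$ by (1).

For finite $n$, suppose that $a$ precedes $b$ in the order of $M'$. The kernel of $\langle\{a,b\}\rangle$ is $p(x_a,x_b)$, and by maximality $a,b$ lie in different districts of this set. Passing to the district of $b$ and then to $\langle b\rangle=\{b\}$ gives $p(x_b\mid x_a)\in L_n(\{b\})$. Averaging over all copies of $b$ but the first yields
$$b^1\perp\!\!\!\perp a^2\mid a^1,\qquad\text{and also}\qquad b^1\perp\!\!\!\perp a^1\ \text{ unless }a\to b\text{ in }M'.\tag{6}$$

For $n=\infty$, follow a route from $V$ to $\{b\}$. The kernel changes only when $a$ is deleted, so $Q_{\{b\}}$ is $P(x_b)$ or $P(x_b\mid x_a)$. The same holds with $a,b$ exchanged. Moreover, $Q_{\{a\}}$ and $Q_{\{b\}}$ are independent.

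Suppose $a\leftrightarrow b$ in $M$. Make $a,b$ independent in each environment, and let one coin per environment change both of their positive marginals. This violates (6) in either order, and it makes $Q_{\{a\}},Q_{\{b\}}$ dependent. So $a\leftrightarrow b$ in $M'$. By symmetry, the two graphs have the same bidirected edges.

Suppose next that $a\to b$ in $M$. Then neither graph has $a\leftrightarrow b$. Let a coin choose between two positive laws of $a$, and fix a positive $P(x_b\mid x_a)$ for which $P(x_b)$ changes with the coin. Then $P(x_a\mid x_b)$ changes with the coin too.

- For finite $n$, both $a^1\perp\!\!\!\perp b^2\mid b^1$ and $b^1\perp\!\!\!\perp a^1$ fail. By (6), $a\to b$ in $M'$.
- For $n=\infty$, $Q_{\{a\}}$ determines the coin, so $Q_{\{b\}}$ is constant. It must then be $P(x_b\mid x_a)$, which again forces $a\to b$ in $M'$.

By symmetry $M=M'$. Together with the previous two steps, this proves Theorem 3. □

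*Proof of Corollary 1.* Suppose $\mathcal N_n(G)\not\subseteq\mathcal N_n(H)$ for some ADMG $H$. By (2), some model on $\mathcal D$ violates a defining polynomial of $\mathcal N_n(H)$. Once the hidden state spaces are large enough to contain this model, that polynomial is a nonzero polynomial in the mechanism moments. There are finitely many ADMGs on $V$, so faithfulness is generic. In (a), Theorem 3 gives $\mathcal N_2(H)\subsetneq\mathcal N_2(G)$, and the same argument applies.

In (b), $\mathcal N_n(H)=\mathcal N_n(G)$. Section B.2, applied to the canonical DAG of $H$, constructs a relatively open set of laws in this model. The construction uses only edges of $H$, so it can also be carried out in $\mathcal D$. By continuity, all nearby mechanism moments of $\mathcal D$ give laws in the same open set. These moments include a nonempty open set, because the set of all moments is convex with nonempty interior. □

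### B.6 Proof of Theorem 4

We use the completeness of the identification algorithm [Huang and Valtorta, 2006; Shpitser and Pearl, 2006], in the form given by Richardson et al. [2023]. For an ADMG $H$, let $A_H$ be the set of vertices with a directed path to $Y$ that avoids $X$. Then $P(Y\mid\mathrm{do}(X))$ is identifiable in $H$ if and only if every district of $A_H$ is intrinsic.

The implication (i)⇒(ii) is immediate.

**(iii)⇒(i).** Let $\widehat H_n=M$. We first show $\langle b\rangle\subseteq\mathrm{Sh}(b)$, with closures taken in $H$. If $c\in\langle b\rangle$, then $\langle c\rangle\subseteq\langle b\rangle$, so
$$\mathrm{pa}_M(c)\subseteq\mathrm{pa}_H(\langle b\rangle)\subseteq\langle b\rangle\cup\mathrm{pa}_M(b).$$
Let $s\in\mathrm{nb}[c]$. For $n=\infty$, $\langle s\rangle$ touches $\langle c\rangle$ and hence $\langle b\rangle$. For finite $n$, the connected set $\langle\{s,c\}\rangle\cup\langle b\rangle$ lies in $\langle\{s,b\}\rangle$, which is therefore connected. In both cases $s\in\mathrm{nb}[b]$, which proves the claim.

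Every bidirected edge of $H$ is in $M$. Every edge $a\to b$ of $H$ is in $M$ or has $a\in\langle b\rangle$. So the ADMG $H^+=H\cup M$ is a subgraph of $\overline M$. Consequently, every model with projection $H$ satisfies
$$P(Y\mid\mathrm{do}(X))=\mathrm{av}_{A\setminus Y}\,Q_\theta[A]=\mathrm{av}_{A\setminus Y}\prod_SQ_\theta[S],$$
where $S$ runs over the districts of $A$ in $\overline M$.

By (iii), each $S$ is intrinsic in both $M$ and $H^+$. In particular, $Q_\theta[S]$ is the $H^+$-kernel of $P_\theta$. The rational formulas for the $H^+$-kernel and the $M$-kernel agree on models with projection $M$, where both equal $Q_\theta[S]$. By Theorem 1, they agree on $\mathcal N_1(M)$. This set contains $P_\theta$ by Lemma 7 with $K(b)=\langle b\rangle$. This proves the stated formula, which depends only on $M$.

**(ii)⇒(iii).** We first describe a family of equivalent graphs, and then choose one in which identification fails.

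If $c\in\mathrm{Sh}(b)$, then $\mathrm{Sh}(c)\cup\mathrm{Sh}(b)$ satisfies the conditions defining $\mathrm{Sh}(b)$. Hence $\mathrm{Sh}(c)\subseteq\mathrm{Sh}(b)$, and membership in shadows is a preorder. It also follows that
$$c\in\mathrm{Sh}(b)\ \Longrightarrow\ \mathrm{pa}_{\overline M}(c)\subseteq\mathrm{pa}_{\overline M}(b)\cup\{b\}.\tag{7}$$
Call the equivalence classes of this preorder *ties*. Any two vertices of a tie are joined by a bidirected edge and by added edges in both directions.

No closed directed walk in $\overline M$ contains an edge of $M$. To see this, take a shortest one that does. It also contains an added edge, because $M$ is acyclic. So it contains an edge $a\to c$ of $M$ followed by an added edge $c\to b$. If this is its only edge of $M$, then $c\in\mathrm{Sh}(a)$ by transitivity. That gives $a\leftrightarrow c$, contradicting aridity. Otherwise (7) lets us skip $c$, giving a shorter such walk.

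The edges between ties therefore order them acyclically. Choose a linear order on each tie, and delete the edges inside it that point backwards. This gives an ADMG $H$ with $M\subseteq H\subseteq\overline M$.

Every such $H$ has $\mathcal N_n(H)=\mathcal N_n(M)$. One inclusion holds because $M\subseteq H$. For the other, apply Lemma 7 with $K(b)=\mathrm{Sh}(b)$. The condition on parents follows from Definition 6 and transitivity. If $\mathrm{Sh}(a)$ touches $\mathrm{Sh}(b)$, there are $s\in\mathrm{Sh}(a)$ and $c\in\mathrm{Sh}(b)$ with $s\in\mathrm{nb}[c]\subseteq\mathrm{nb}[b]$. Then $b\in\mathrm{nb}[s]\subseteq\mathrm{nb}[a]$, as required.

Now suppose (iii) fails for a district $S$, and put $R=\langle S\rangle_{\overline M}\ne S$. The set $R$ is a union of ties. We choose two kinds of exit vertices.

- For each tie $\Gamma$ meeting $A$, choose $e_\Gamma\in\Gamma\cap A$ that lies in $Y$ or has a child in $A\setminus\Gamma$.
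- For each tie $\Gamma\subseteq R$ disjoint from $S$, choose $e'_\Gamma\in\Gamma$ with a child in $R\setminus\Gamma$.

Order each tie with $e'_\Gamma$ last, if it is defined. Subject to that, put $e_\Gamma$ as late as possible. Let $H$ be the resulting graph.

By (7), a vertex with a child in another tie is a parent of that whole tie. Passing from one $e_\Gamma$ to the next thus shows that every $e_\Gamma$ lies in $A_H$.

If $\Gamma$ meets $S$, then $\Gamma\cap A\subseteq S$. So $e_\Gamma$ lies in $S$, and all other vertices of $\Gamma$ point to it in $H$. Hence $S\subseteq A_H\subseteq A$, and $S$ is a district of $A_H$.

Starting anywhere in $R$, we can follow the exits $e'_\Gamma$ inside $R$ until we enter a tie that meets $S$, and then reach $S$. The bidirected edges of $H$ are those of $\overline M$. Therefore $\langle S\rangle_H\supseteq R$, and $S$ is not intrinsic in $H$. The effect is not identifiable in $H$, so (ii) fails. □
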